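# *Freshness versus Learnability*: Minimax Bounds for Learning Episodic Remote MDPs over Stop-and-Wait Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an age-aware remote Markov decision process (MDP), a new sample may be taken only after the previous one has been delivered. We determine what this rule costs when the source is unknown. Our setting is a finite episodic MDP with $A$ actions, in which each packet carries one state and the action may change between deliveries. Let $B$ be the enforced spacing after a sample, that is, the delay plus any mandatory wait. For episodes longer than about twice the median spacing, the minimax number of episodes needed to learn a near-optimal policy is $\Gamma=1/\mathbb E[A^{-B}]$, up to logarithms and factors polynomial in the number of states, the horizon and the inverse accuracy. The lower bound requires four states, a sufficiently small target error, and $\Gamma$ at least a constant times the median. For a constant delay $d\ge2$, under similar size conditions, the minimax regret over $K$ episodes is $\min\{K,\ A^{d/3}K^{2/3},\ A^{d-1/2}K^{1/2}\}$, up to logarithms and factors polynomial in the number of states and the horizon. Both quantities are known to be polynomial in the delay when every state is eventually delivered. Finally, among all waiting rules with a given sampling frequency, the rule that minimizes the Age of Information maximizes $\Gamma$. On a truncated geometric channel, enforcing the age-optimal wait makes worst-case learning exponential in the mean delay, while skipping a small fraction of the waits makes it polynomial.

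## I. Introduction

Research on the Age of Information (AoI) has produced two widely used design rules. A sample should not be generated while the channel is busy, because it would only grow stale in a queue. Samples should also be spaced as evenly as the channel permits, even if this leaves the channel idle [2].

Li, Wu, Lee and Sun [1] brought the first rule into sequential decision making. In their age-aware remote MDP (AR-MDP), a remote decision maker controls a Markov source and chooses when to sample it through a channel with random delay. They compute optimal policies when the source is known and the action is held between deliveries. They leave two extensions open: letting the action change between deliveries, and learning an unknown source.

Existing learning theory suggests that these extensions are statistically benign. A controller with delay $d$ must plan $d$ actions ahead, yet a delayed MDP can be learned with regret polynomial in $d$ [6]–[8]. Those results assume that every state reaches the learner eventually, so that one-step transitions can be counted. A stop-and-wait link breaks this assumption. If the delay is at least two slots, the learner never sees two consecutive states.

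We therefore ask: *which property of the link determines how hard it is to learn to decide remotely, and do the rules that keep information fresh help?* For finite episodic sources and in the minimax sense, the answer is the probability generating function of the spacing, evaluated at $1/A$. This quantity is governed by the shortest spacings. Age minimization removes exactly those spacings, and the resulting loss can be exponential.

## II. Related Work and Our Novelty

### A. Sampling Under Random Delay

Sun *et al.* [2] showed that the age-optimal sampler pads short delays up to a threshold. Tang *et al.* [3] learn this threshold when the delay statistics are unknown. The AR-MDP [1] replaces age by a control cost, and its case study reports gains of about 4–10% over age-optimal sampling. In our problem the channel statistics are known and the controlled source is unknown.

### B. Learning over Stale Status

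MDPs with constant or random observation delay reduce to ordinary MDPs by appending recent actions to the state [4], [5]. Walsh *et al.* [6] and Chen *et al.* [7] showed that this enlargement need not affect learning. Lee and Jamieson [8] obtained the minimax regret $\tilde\Theta(H\sqrt{dSAK})$ for time-invariant sources with $S$ states and horizon $H$. Polynomial bounds also hold when observations are lost independently [7], or are triggered by actions and one-step transition data are available [9]. All of these results use observations of adjacent states.

**Table I.** Regret up to logarithms and polynomial factors in $S$ and $H$. Each row is measured against its own policy class.

| Model | Regret | Reference |
|---|---|---|
| Every state delivered, with delay | $\sqrt{AK}$ | [7], [8] |
| Stop-and-wait, held actions | at most $A\sqrt K$ | Corollary 1 |
| Stop-and-wait, free actions, constant delay $d$ | $\min\{K,A^{d/3}K^{2/3},A^{d-1/2}K^{1/2}\}$ | Theorem 2 |

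### C. The Novelty of Our Work

- **Sample complexity.** Theorem 1 identifies $\Gamma=1/\mathbb E[A^{-B}]$ as the governing parameter, under the size conditions stated there. The upper bound needs no mixing or identifiability assumption. The lower bound holds even when all realized costs are reported after each episode.
- **Regret.** Theorem 2 gives the dependence on $A^d$ and $K$ for constant delay, for every $K$. There are three regimes.
- **Freshness against learning.** Theorem 3 shows that, at a fixed sampling frequency, the age-optimal waiting rule has the largest $\Gamma$.

Several tools are borrowed. Combination locks are standard in lower bounds for partially observed problems [10], [11], and Chen *et al.* [12] obtained a $K^{2/3}$ bound for revealing POMDPs by making informative actions costly. Those constructions design an observation map that hides the state. Here the learner sees the exact state at slots of its own choosing, so a different construction is needed.

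Our upper bounds use the simulation lemma [13], the eluder argument [14], uncertainty-driven exploration [15] and optimism [16]. Extending words one letter at a time is in the spirit of automata learning [17].

### D. Notations

We write $c,C,C_1,\dots$ for positive absolute constants and $\mathrm{TV}$ for total variation distance. A *word* is a finite sequence of actions. Its length is $|w|$, and $w^-$ is $w$ without its last letter. Distributions are row vectors, and $e_s$ is the point mass at $s$. Actions are numbered $0,\dots,A-1$.

## III. System Model and Problem Formulation

An episode has slots $0,\dots,H$. The source has $S$ states and $A\ge2$ actions, and starts from a known state $s_0$. At slot $t<H$, action $a_t$ incurs the cost $\mathcal C_t(X_t,a_t)\in[0,1]$, and $X_{t+1}\sim\mathbf P_{t,a_t}(X_t,\cdot)$. The cost function is known and the matrices $\mathbf P_{t,a}$ are unknown.

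### A. Protocol and Assumptions

Samples are taken at slots $1\le T_1<T_2<\dots\le H$. Sample $i$ is assigned a pair of integers $1\le Y_i\le B_i$. The pairs are i.i.d. with a known law and are independent of all other randomness.

- **(S1) Spacing.** The value $X_{T_i}$ and the number $B_i$ become known at slot $T_i+Y_i$. The next sample must satisfy $T_{i+1}\ge T_i+B_i$. Within a slot, delivery comes first, then the sampling decision, then the action.
- **(S2) Feedback.** When the episode ends, the learner receives any outstanding packet and the realized cost of every slot.
- **(S3) Episode length.** Let $F_\ell=\Pr(B\le\ell)$, and let $m=\min\{\ell:F_\ell\ge1/2\}$ be the median spacing. We assume $H\ge2m+2$.

The case $B=Y$ is the stop-and-wait protocol of [1]. A larger $B$ models a mandatory wait, imposed for example to meet a frequency constraint. The decision maker may always wait longer.

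### B. Policies and Learners

A *policy* $\pi$ chooses sampling slots and actions from the delivered packets and private randomness. Unlike in [1], it may change its action in any slot. Its expected total cost is $J(\pi)$, and $J^\star=\min_\pi J(\pi)$. A *learner* chooses a policy $\pi_n$ for episode $n$ from the data of earlier episodes.

**Problem 1 (Sample complexity).** Find the least $N=N^\star(\varepsilon)$ for which some learner, after $N$ episodes, returns $\hat\pi$ with $J(\hat\pi)\le J^\star+\varepsilon$ with probability at least $2/3$, for every source.

**Problem 2 (Regret).** Find the minimax value $R^\star(K)$ of $\mathbb E\sum_{n=1}^K(J(\pi_n)-J^\star)$.

### C. A Lifted Representation

The matrices $\mathbf P_{t,a}$ need not be identifiable, so we estimate their products instead.

An *anchor* is either $(0,s_0)$ or a pair $z=(t,s)$ with $1\le t<H$. There are at most $SH$ anchors. An episode always *visits* $(0,s_0)$, and it visits $(t,s)$ if it samples at slot $t$ and $X_t=s$. For the initial anchor we set $B\equiv1$.

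An *entry* is a pair $(z,w)$ with $1\le\ell=|w|\le H-t$. Put
$$
\mu_z(w)=e_s\mathbf P_{t,w_1}\cdots\mathbf P_{t+\ell-1,w_\ell},\qquad q_z(w)=\big\langle\mu_z(w^-),\,\mathcal C_{t+\ell-1}(\cdot,w_\ell)\big\rangle, \tag{1}
$$
where $\mu_z(\emptyset)=e_s$.

A *table* $(\mu',q')$ assigns a distribution and a number in $[0,1]$ to each entry. It need not come from an MDP. A policy can be run on any table, with the channel unchanged:

- A new sample is *drawn* from $\mu'_z(w)$, where $z$ is the previous anchor and $w$ is the word played since then.
- Slot $u$ is *charged* $q'_z(a_t\cdots a_u)$, where $z=(t,s)$ is the latest visited anchor with $t\le u$, whether or not it has been delivered.

Let $J'(\pi)$ be the expected total charge, and let $\delta(z,w)=\mathrm{TV}(\mu_z(w),\mu'_z(w))$.

**Definition 1.** A table is *$\eta_z$-accurate at $z$*, for $\eta_z\in(0,1]$, if
$$
\max_w|q_z(w)-q'_z(w)|\le\eta_z\quad\text{and}\quad\mathbb E\Big[\max_{|w|\ge B}\delta(z,w)\Big]\le\eta_z .
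$$
An empty maximum is zero. Given such numbers $\eta_z$, let $W=\min\{1,\sum_{z\text{ visited}}\eta_z\}$. Write $U(\pi)$ and $U'(\pi)$ for the mean of $W$ under the true table (1) and under $(\mu',q')$, respectively.

**Lemma 1.** The following hold for every policy $\pi$.

(i) Running $\pi$ on the true table gives the true joint law of the samples and actions, and the expected total charge is $J(\pi)$.

(ii) For any table, with the expectation taken under the true table,
$$
|J(\pi)-J'(\pi)|\le\mathbb E\Big[H\sum_{\text{drawn}}\delta(z,w)+\sum_{\text{charged}}|q_z(w)-q'_z(w)|\Big].
$$

(iii) If the table is $\eta_z$-accurate at every $z$, then $|J(\pi)-J'(\pi)|\le3HU'(\pi)$ and $U'(\pi)\le3U(\pi)$.

*Proof.* See Appendix A. ∎

## IV. Sample Complexity Under Random Delay

### A. Main Result

Define
$$
\Gamma=\frac1{\mathbb E[A^{-B}]}.
$$

**Theorem 1.** Assume (S1)–(S3).

(i) For $0<\varepsilon\le1$,
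$$
N^\star(\varepsilon)\le C\,S^6H^{10}\,\frac{\Gamma}{\varepsilon^2}\,\log^3\frac{SH\Gamma}{\varepsilon}.
$$

(ii) If $S\ge4$, $\Gamma\ge400m$ and $\varepsilon\le1/(128m)$, then
$$
N^\star(\varepsilon)\ge\frac{c\,\Gamma}{m^2\varepsilon}.
$$
If in addition $B>m/2$ almost surely, then $N^\star(\varepsilon)\ge c\,\Gamma/(m^3\varepsilon^2)$.

If $\Gamma<400m$, part (i) already shows that learning is polynomial. For a constant delay $B=Y=d$ satisfying the conditions in (ii), the complexity is $A^d/\varepsilon^2$, up to logarithms and polynomial factors in $S$ and $H$.

Part (i) is proved with a two-layer algorithm. Fix a budget of $N\ge4$ episodes and let $\iota=\log(SHN)$.

### B. Inner Layer: Learning One Anchor

A *trial* of $w$ at $z=(t,s)$ is an episode that visits $z$, then plays $w$, and takes its next sample at slot $t+|w|$ if (S1) allows it. The trial returns a cost with mean $q_z(w)$. With probability $F_{|w|}$, it also returns a draw from $\mu_z(w)$.

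Choose $k\le m$ to maximize $F_kA^{-k}$. Since $\Pr(B>m)\le\Pr(B\le m)$,
$$
\mathbb E[A^{-B}]\le2\,\mathbb E[A^{-B};B\le m]\le2mF_kA^{-k},\qquad\text{so}\qquad A^k/F_k\le H\Gamma. \tag{2}
$$
For the initial anchor, take $k=1$ and $F\equiv1$. The last bound in (2) still holds, because $\Gamma\ge A$.

For a target accuracy $\eta$, set
$$
R=\lceil C_1S\iota\rceil,\qquad\gamma=\frac{\eta}{20H\sqrt R},\qquad n_0=\Big\lceil\frac{C_2S\iota}{F_k\gamma^2}\Big\rceil .
$$
To *measure* $w$ is to run $n_0$ trials and form the empirical estimates $\tilde q(w)$ and $\tilde\mu(w)$. The latter is arbitrary if there are no draws. The measurement is *good* if
$$
|\tilde q(w)-q_z(w)|\le\gamma\quad\text{and}\quad\min\{1,F_{|w|}/F_k\}\,\|\tilde\mu(w)-\mu_z(w)\|_1\le\gamma. \tag{3}
$$

For a family $Q=(Q_{\ell,a})$ of stochastic matrices, let $\nu_Q(w)=e_sQ_{1,w_1}\cdots Q_{|w|,w_{|w|}}$. Call $Q$ *consistent* if $\|\nu_Q(w)-\tilde\mu(w)\|_1\le\gamma$ for every measured word with $|w|\ge k$.

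**Algorithm 1** (anchor $z$, accuracy $\eta$). Only words of length at most $H-t$ are considered.

1. Measure every word of length at most $k$.
2. Look for consistent $Q,Q'$ and a word $w$ with $|w|>k$ and $\|\nu_Q(w)-\nu_{Q'}(w)\|_1>\eta$. If they exist, measure all unmeasured prefixes of $w$, including $w$, and repeat this step. Perform at most $HAR$ such rounds.
3. For $|w|\le k$, output $\tilde\mu(w)$ and $\tilde q(w)$. For longer words, output (1) with $\mu_z$ replaced by $\nu_Q$, where $Q$ is any consistent family. If there is none, output anything.

Exhaustive search is used only up to length $k$. Beyond that length, each new letter acts linearly on an $S$-dimensional vector, so few further measurements are needed.

**Lemma 2.** Let $N^{-1/2}\le\eta\le1/2$ and $\Lambda=\lceil C_3S^3H^5\Gamma\iota^3\rceil$. Algorithm 1 uses at most $\Lambda/\eta^2$ trials. Each measurement is good with probability at least $1-(SHN)^{-2}$. If all measurements are good, the output is $\eta$-accurate at $z$.

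*Proof.* See Appendix B. ∎

### C. Outer Layer: Reaching the Anchors

**Algorithm 2.** Each anchor runs Algorithm 1 for $\eta=1/2,1/4,\dots$ in turn. Each run is padded to exactly $\Lambda/\eta^2$ trials. The current table at $z$, and the number $\eta_z$, come from the last completed run. Initially the table is arbitrary and $\eta_z=1$. In episode $n$:

1. Choose $\pi_n$ to maximize $U'$ for the current table, and put $u_n=U'(\pi_n)$.
2. Pick an anchor $z=(t,s)$ uniformly. Follow $\pi_n$ up to and including its sampling decision at slot $t$.
3. If it samples, or if $t=0$, carry out the trial requested by the run at $z$. Count the trial only if $X_t$ turns out to be $s$.

After $N$ episodes, output the table from the episode with the smallest $u_n$.

**Lemma 3.** The output of Algorithm 2 satisfies
$$
\mathbb E\sup_\pi|J(\pi)-J'(\pi)|\le C\,S^3H^5\sqrt{\Gamma\iota^3/N}.
$$

*Proof.* See Appendix C. ∎

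*Proof of Theorem 1(i).* Return a minimizer of $J'$. Its excess cost is at most $2\sup_\pi|J-J'|$. Apply Lemma 3 and Markov's inequality. ∎

**Remark 1 (A second packet in flight).** Suppose the learner may take one extra sample per episode in violation of (S1), and receives it only when the episode ends. Every trial then returns a draw, so the same proof works with $k=1$ and $F\equiv1$. Part (i) then holds with $A$ in place of $\Gamma$. A sample that arrives too late to influence any action in its episode can thus save a factor $A^{d-1}$, up to polynomial terms.

### D. The Converse

*Proof sketch of Theorem 1(ii).* The source passes a random sign through $m$ links. Each link preserves the sign only if the correct action is played. Any single sample is uniform, so the learner gains evidence only when it plays the correct word throughout the gap between two samples. For a random key, this has probability at most $1/\Gamma$ per sample.

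If the sign determined a cost, the cost report would act as a free second sample and the key could be learned backwards. We therefore let the sign determine only *whether the next sample is informative* about a later bet. Knowing this is valuable to the controller, but it leaves no trace in the later states or costs once the actions are given. See Appendix D for the full proof.

## V. Regret Under Constant Delay: Three Regimes

We first record what can be achieved without deliberate trials.

**Lemma 4.** Let $\Pi'$ be a class of policies whose runs, on any table, use entries only from a fixed set of size $E$. Then a learner restricted to $\Pi'$ can achieve expected regret at most $CH\sqrt{SHEK\log(2EK)}$ against the best policy in $\Pi'$.

*Proof.* See Appendix E. ∎

**Corollary 1 (Held actions).** If the action may change only upon a delivery, as in [1], then regret $\tilde O(SAH^3\sqrt K)$ against the best such policy is achievable for every delay law.

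*Proof.* Between two anchors the action changes at most once. Hence $E\le SH\cdot A^2H^2$. ∎

Without holding, the answer changes.

**Theorem 2.** Let $B=Y=d\ge2$, $S\ge4$, $H\ge3d+1$ and $A^d\ge120$. Put
$$
\Phi(K)=\min\big\{K,\ A^{d/3}K^{2/3},\ A^{d-1/2}K^{1/2}\big\}.
$$
Under (S1) and (S2), for every $K\ge1$,
$$
\frac{\Phi(K)}{2000}\le R^\star(K)\le C\,S^3H^5\log^{3/2}(SHK)\,\Phi(K).
$$

*Proof.* See Appendix F. ∎

For $K\le A^d$, the regret is linear. For $A^d\le K\le A^{4d-3}$, it pays to give up well-timed samples in order to run trials at the shortest spacing. For larger $K$, it is cheaper to keep sampling on schedule and learn the longer words directly. Their length is at most $2d-1$, because any longer gap has room for a free extra sample.

## VI. Learning Under Age-Optimal Waiting

Assume that $Y$ is bounded, as in [1]. A *waiting rule* is a conditional law of $B\ge Y$ given $Y$, with $\mathbb E[B^2]<\infty$. Sampling at spacings $B_i$ gives the frequency $1/\mathbb E[B]$ and the average age
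$$
\bar\Delta=\mathbb E[Y]+\frac{\mathbb E[B(B-1)]}{2\,\mathbb E[B]}. \tag{4}
$$
A *threshold rule* has $B=\max\{Y,\beta\}$, where $\beta$ is independent of $Y$ and is supported on two adjacent integers. The age optimality of such rules is the slotted form of a result in [2].

**Theorem 3.** The following hold for bounded $Y$.

(i) Among all waiting rules with a given mean $\bar B\ge\mathbb E[Y]$, the threshold rule minimizes $\bar\Delta$ and maximizes $\Gamma$.

(ii) Every rule that minimizes $\bar\Delta$ subject to $\mathbb E[B]\ge1/f_{\max}$ satisfies $\Gamma\ge A^{(\bar B-1)/2}$, where $\bar B=\mathbb E[B]\ge\max\{\mathbb E[Y],1/f_{\max}\}$.

(iii) Modify any rule by skipping the wait independently with probability $\theta\in(0,1)$. The frequency and the age each grow by a factor of at most $1/(1-\theta)$, and the new rule has $\Gamma\le1/(\theta\,\mathbb E[A^{-Y}])$.

*Proof.* See Appendix G. ∎

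In the next statement the rule is enforced through (S1), so it binds both the learner and the benchmark.

**Corollary 2.** Let $Y$ be geometric with parameter $1/d$, truncated at a cutoff of at least $d$, where $d$ exceeds an absolute constant. Take a rule as in Theorem 3(ii). Suppose $S\ge4$, $H\ge4\bar B+2$ and $\varepsilon\le1/(256\bar B)$. Then $\bar B\ge d/6$ and
$$
N^\star(\varepsilon)\ge A^{\bar B/3}/\varepsilon .
$$
If the wait is skipped with probability $\theta$, then $N^\star(\varepsilon)=\tilde O\big(S^6H^{10}Ad/(\theta\varepsilon^2)\big)$.

*Proof.* The weights $(1-1/d)^{y-1}$ lie in $[1/e,1]$ for $y\le d$, so $\bar B\ge\mathbb E[Y]\ge\mathbb E[Y\mid Y\le d]\ge d/6$. Markov's inequality gives $m\le2\bar B$ for both rules. The lower bound follows from Theorems 3(ii) and 1(ii). Since $\mathbb E[A^{-Y}]\ge1/(Ad)$, the upper bound follows from Theorems 3(iii) and 1(i). ∎

## VII. Conclusion and Future Directions

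For finite episodic sources controlled over a stop-and-wait link, the worst-case difficulty of learning is set by $1/\mathbb E[A^{-B}]$. Both standard freshness rules can be exponentially costly in this sense. Both also have cheap remedies: allow an occasional second packet in flight, or skip an occasional wait when short delays are not rare.

The results have limits. For general spacing laws, the bounds in Theorem 1 differ by a factor $1/\varepsilon$, in addition to powers of $S$ and $H$ that we have not optimized. The algorithms are not claimed to be computationally efficient. The lower bounds rely on each packet carrying one state, at a slot chosen by the decision maker. Matching regret bounds for random delays, and the average-cost version of the problem, remain open.

## Appendix A: Proof of Lemma 1

*Part (i).* Condition on the private randomness and on all pairs $(Y_i,B_i)$. Given also the samples up to the anchor $z=(t,s)$, the next sampling slot and all actions before it are fixed. The conditioning involves the source only up to slot $t$. By the Markov property, the subsequent states up to the next sample have the laws in (1). This gives the law of the next sample and the expected cost of each slot in between.

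*Part (ii).* Couple the two runs with the same private randomness and channel variables. Use a maximal coupling for each draw until the first disagreement. The probability $D$ of a disagreement is at most $\mathbb E\sum_{\text{drawn}}\delta(z,w)$. Total charges lie in $[0,H]$, so
$$
|J-J'|\le HD+\mathbb E\sum_{\text{charged}}|q-q'|. \tag{5}
$$
The expectation in (5) may be taken under either table.

*Part (iii).* Let $z_0,z_1,\dots$ be the anchors visited in one of the two runs, and let $\Sigma_i=\eta_{z_0}+\dots+\eta_{z_i}$. When $z_i$ is reached, $B_i$ is independent of the past, and the next draw uses a word of length at least $B_i$. So the conditional probability that the first disagreement occurs at that draw is at most $\eta_{z_i}$. Hence
$$
D\le\mathbb E\sum_i\eta_{z_i}\mathbf 1\{\Sigma_i\le1\}+\Pr\big(\max_i\Sigma_i>1\big)\le2\,\mathbb E[W].
$$
This applies to either run, so $D\le2\min\{U,U'\}$. It follows that $U'\le U+D\le3U$. Each charged entry has error at most $W$, so (5) gives $|J-J'|\le3HU'$. ∎

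## Appendix B: Proof of Lemma 2

*Number of trials.* There are at most $2A^k+H^2AR\le3A^kH^2R$ measurements. Each uses $n_0=O(S\iota H^2R/(F_k\eta^2))$ trials. By (2), the total is at most $\Lambda/\eta^2$ for a suitable $C_3$.

*Good measurements.* Hoeffding's inequality handles the first condition in (3). For the second, let $\varphi=\min\{1,F_{|w|}/F_k\}$. The condition is automatic if $\varphi\le\gamma/2$.

Otherwise, the expected number of draws is at least $C_2S\iota\varphi^2/\gamma^2\ge C_2S\iota/4$. By Chernoff's bound, at least half of the expected number occur, except with probability $e^{-C_2S\iota/32}$. Given $n$ draws, Hoeffding's inequality and a union bound over sets of states give
$$
\Pr(\|\tilde\mu-\mu\|_1>x)\le2^Se^{-nx^2/2}. \tag{6}
$$
Take $x=\gamma/\varphi$ and $C_2$ large.

*Number of rounds.* Assume from now on that all measurements are good, and write $\mu=\mu_z$. The true family $P_{\ell,a}=\mathbf P_{t+\ell-1,a}$ is then consistent. Every consistent $Q$ satisfies
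$$
\|\nu_Q(v)-\mu(v)\|_1\le2\gamma\quad\text{for all measured $v$ with $|v|\ge k$.} \tag{7}
$$

In each round, one of the two families, say $Q$, has $\|\nu_Q(w)-\mu(w)\|_1>\eta/2$. Stochastic matrices do not increase the $\ell_1$ norm of a row vector. Telescoping therefore gives
$$
\|\mu(w)-\nu_Q(w)\|_1\le\|\mu(w_{1:k})-\nu_Q(w_{1:k})\|_1+\sum_{\ell=k+1}^{|w|}\|\mu(w_{1:\ell-1})(P_{\ell,w_\ell}-Q_{\ell,w_\ell})\|_1 .
$$
The first term is at most $2\gamma\le\eta/4$. So some term of the sum exceeds $\eta/(4H)$. Assign the round to the corresponding pair $(\ell,a)$, where $a=w_\ell$.

Suppose that $R$ rounds are assigned to one pair $(\ell,a)$. In the $j$th of them, let $v_j=w_{1:\ell-1}$, $x_j=\mu(v_j)$ and $M_j=P_{\ell,a}-Q_{\ell,a}$. For $i<j$, both $v_i$ and $v_ia$ were measured before that round. With the family $Q$ of round $j$,
$$
x_iM_j=\big(\mu(v_ia)-\nu_Q(v_ia)\big)+\big(\nu_Q(v_i)-\mu(v_i)\big)Q_{\ell,a},
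$$
so (7) gives $\|x_iM_j\|_1\le4\gamma$.

Let $y_j=M_j\,\mathrm{sign}(x_jM_j)^{\mathsf T}\in[-2,2]^S$. Then $x_jy_j>\eta/(4H)$, and $|x_iy_j|\le4\gamma$ for $i<j$. With $V_j=\gamma^2I+\sum_{i<j}x_i^{\mathsf T}x_i$ and $S\le R$,
$$
y_j^{\mathsf T}V_jy_j\le(4S+16R)\gamma^2\le\frac{\eta^2}{20H^2}<(x_jy_j)^2 .
$$
By Cauchy–Schwarz, $x_jV_j^{-1}x_j^{\mathsf T}>1$, and so $\det V_{j+1}\ge2\det V_j$. Since $\|x_j\|_2\le1$, we obtain $2^R\gamma^{2S}\le(\gamma^2+R)^S$. Therefore
$$
R\le S\log_2(1+400H^2R^2N).
$$
This is false when $C_1$ is large. So there are fewer than $HAR$ rounds, and step 2 ends because no disagreeing pair of families remains.

*Accuracy.* The true family is consistent, so $\delta(z,w)\le\eta/2$ for all $|w|>k$. For $|w|=\ell\le k$, (3) gives $F_\ell\,\delta(z,w)\le\gamma/2$. Thus
$$
\mathbb E\Big[\max_{|w|\ge B}\delta(z,w)\Big]\le\frac\eta2+\sum_{\ell\le k}F_\ell\max_{|w|=\ell}\delta(z,w)\le\frac\eta2+\frac{H\gamma}2\le\eta .
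$$
The cost error is at most $\gamma$ when $|w|\le k$. Otherwise it is at most $\mathrm{TV}(\nu_Q(w^-),\mu(w^-))\le\eta/2$, where (7) covers the case $|w^-|=k$. ∎

## Appendix C: Proof of Lemma 3

A run with accuracy $\eta<1/2$ starts only after at least $\Lambda/(4\eta^2)$ trials. Since $\Lambda\ge4$ and $N\ge4$, every run that starts has $\eta\ge N^{-1/2}$, and Lemma 2 applies.

The word of a trial is chosen before the episode. We may therefore regard the outcomes of each measurement as i.i.d. variables drawn when the measurement starts. There are at most $SHN$ measurements, so all are good except with probability $1/N$.

Let $\zeta_n$ be the current value of $\eta_z$ if episode $n$ yields a trial at $z$, and zero if it yields no trial. At the $i$th trial at $z$, the run in progress has accuracy $\eta_z/2$. Summing the lengths of the runs gives $i\le6\Lambda/\eta_z^2$. By Cauchy–Schwarz over the anchors,
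$$
\sum_{n\le N}\zeta_n\le2\sqrt{6\Lambda SHN}. \tag{8}
$$

Given the past, episode $n$ yields a trial at $z$ with probability at least $\Pr^{\pi_n}(z\text{ is visited})/(SH)$. Hence $U(\pi_n)\le SH\,\mathbb E[\zeta_n\mid\text{past}]$.

Let $\mathcal G_n$ be the event that all measurements completed before episode $n$ are good. On $\mathcal G_n$, Lemma 1(iii) shows that the current table has $\sup_\pi|J-J'|\le3Hu_n$, and that $u_n\le3U(\pi_n)$. The smallest $u_n$ is at most the average. So the expected error of the output is at most
$$
\frac HN+\frac{3H}N\sum_n\mathbb E[\mathbf 1_{\mathcal G_n}u_n]\le\frac HN+\frac{9SH^2}N\,\mathbb E\sum_n\zeta_n .
$$
Substitute (8) and the value of $\Lambda$. ∎

## Appendix D: Proof of Theorem 1(ii)

### A. Parameters

Since $\Pr(Y\le m)\ge1/2$, there is $y\le m$ with $p=\Pr(Y=y)\ge1/(2m)$. Put
$$
G_1=\Pr(Y\le y),\qquad G_0=\Pr(Y\le y-1),\qquad G'=\Pr(B_1+Y_2\le y)\le G_0 .
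$$
Let $h=p/(G_1-G')\in(0,1]$ and $\kappa=\frac12-\frac14(G_0+G_1)$. Then
$$
(1-h)G_1+hG'=G_0,\qquad\frac{1-G_1}2=\kappa-\frac p4,\qquad\frac{1-G_0}2=\kappa+\frac p4. \tag{9}
$$

Let $g=1/\Gamma$ and $g_0=\mathbb E[A^{-B};B\le m/2]\le g$. Set
$$
\lambda=32\varepsilon/p,\qquad\rho=\max\Big\{\lambda,\tfrac12\sqrt{g_0/g}\Big\},\qquad\alpha=\lambda/\rho .
$$
Then $\lambda\le64m\varepsilon\le1/2$, $\rho\le1/2$ and $\alpha\le1$.

### B. The Source

Fix a key $w\in\{0,\dots,A-1\}^m$ and let $\tau=m+1$. The states are $+1$, $-1$, "?" and an absorbing, cost-free state $\circ$. With probability $1-\alpha$, $X_1=\circ$. Otherwise the episode is *active* and proceeds as follows.

1. The sign $\xi_1$ is uniform. For $1\le t\le m$, the sign $\xi_{t+1}$ has conditional mean $\rho_t\xi_t\mathbf 1\{a_t=w_t\}$. Here $\rho_t=1$, except at the *weak link* $t_0=\lceil m/2\rceil$, where $\rho_{t_0}=\rho$. For $t\le m$, the state is $X_t=\xi_t$.
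2. Let $r$ be an independent uniform sign. Then $X_\tau=r$, unless $\xi_\tau=-1$ and an independent coin of bias $h$ lands heads. In that case $X_\tau$ is "?".
3. At slot $\tau$, action $0$ *declines*: it costs $\kappa$ and leads to $\circ$. Every other action *bets*, and then $X_{\tau+1}=\dots=X_{\tau+y}=r$.
4. After a bet, the parity of $a_{\tau+y}$ names a sign. A wrong guess of $r$ costs $1$. The source then moves to $\circ$.

All other costs are zero. This is an MDP on four states, in which a bet from "?" leads to a uniform sign. The cost function does not depend on $w$, and $\tau+y\le H-1$.

### C. The Value of a Bet

The guess is right with probability $1/2$ unless a sample showing $r$ arrives by slot $\tau+y$. Packets arrive in order, so only the first such sample matters. Given the past and $\xi_\tau$, the largest possible probability of a timely arrival is as follows.

- If a sample is taken at $\tau$ and $\xi_\tau=+1$, it is $G_1$.
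- If a sample is taken at $\tau$ and $\xi_\tau=-1$, it is $(1-h)G_1+hG'=G_0$. This is attained by sampling again as soon as (S1) allows.
- If no sample is taken at $\tau$, it is at most $G_0$.

Let $\mathcal E$ be the event that the episode is active, a sample is taken at $\tau$, and the policy bets. By (9),
$$
J_w(\pi)\ge\alpha\kappa-\frac p4\,\mathbb E_w[\xi_\tau\mathbf 1_{\mathcal E}]. \tag{10}
$$
Equality holds for policies that bet only on $\mathcal E$ and then act optimally.

One such policy samples at slot $1$ and plays $w$. It samples at $\tau$ and bets exactly when $B_1\le m$ and $X_1=+1$. This gives $\mathbb E_w[\xi_\tau\mathbf 1_{\mathcal E}]=\alpha F_m\rho/2\ge\lambda/4$, so $J_w^\star\le\alpha\kappa-p\lambda/16$. Since $\varepsilon=p\lambda/32$, every $\varepsilon$-optimal policy satisfies
$$
\mathbb E_w[\xi_\tau\mathbf 1_{\mathcal E}]\ge\lambda/8. \tag{11}
$$

### D. What the Learner Sees

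The *record* of an episode consists of the private randomness, the channel variables, the activity indicator, $r$, the coin, the actions, the sampling slots, and the signs $\xi_t$ at sampled slots $t\le\tau$. It determines all packets and all cost reports.

In an active episode, a *pair* consists of two consecutive sampling slots $j<t\le\tau$. It is a *hit* if $a_u=w_u$ for all $j\le u<t$. It is *weak* if $j\le t_0<t$, and *strong* otherwise. An episode has at most one weak pair, and a strong pair has $t-j\le m/2$.

Generate the record in time order. The first sampled sign is uniform. As in Lemma 1(i), the second sign of a pair has conditional mean $\rho\xi_j$ for a weak hit, $\xi_j$ for a strong hit, and $0$ otherwise. Nothing else depends on $w$.

Let $\mathbb P_w$ denote the law of the records. Let $\mathbb Q_w$ be the law obtained by giving strong hits mean $0$, and $\mathbb P_0$ the law obtained by giving all hits mean $0$. The law $\mathbb P_0$ does not depend on $w$.

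Write $\mathrm{avg}$ for the uniform average over keys. A pair starting at sample $i$ is a hit for a fraction at most $A^{-B_i}$ of the keys. At most $m$ samples can start a pair, and $B_i$ is independent of the history up to sample $i$. So, in each episode,
$$
\mathrm{avg}\,\mathbb E_0[\#\text{hits}]\le\alpha mg,\qquad\mathrm{avg}\,\mathbb E_0[\#\text{strong hits}]\le\alpha mg_0. \tag{12}
$$

### E. One Policy Is Good for Few Keys

Run a fixed policy for one episode. The event $\mathcal E$ is decided before $\xi_\tau$ is drawn, so
$$
\mathbb E_w[\xi_\tau\mathbf 1_{\mathcal E}]\le\rho\,\mathbb P_w(\text{some hit})+\mathbb P_w(\text{some strong hit}).
$$
The laws $\mathbb P_w$ and $\mathbb P_0$ agree until the first hit. The laws $\mathbb P_w$ and $\mathbb Q_w$ agree until the first strong hit, and $\mathbb Q_w\le2\mathbb P_0$ on a single episode.

By (12), the right-hand side therefore has average at most $\alpha m(\rho g+2g_0)$. This is at most $5\lambda mg$, because $g_0/\rho\le2\sqrt{gg_0}\le2g$. By (11) and Markov's inequality, the policy is $\varepsilon$-optimal for a fraction at most $40mg\le1/10$ of the keys.

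### F. The Keys Are Hard to Distinguish

Now consider a learner over $N$ episodes. Coupling until the first strong hit gives
$$
\mathrm{TV}(\mathbb P_w,\mathbb Q_w)\le\mathbb Q_w(\text{some strong hit})\le\mathbb P_0(\text{some strong hit})+\mathrm{TV}(\mathbb Q_w,\mathbb P_0).
$$
In the chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb Q_w)$, each weak hit contributes $-\frac12\log(1-\rho^2)\le\rho^2$. By (12), Pinsker's inequality and Jensen's inequality,
$$
\mathrm{avg}\,\mathrm{TV}(\mathbb P_w,\mathbb P_0)\le N\alpha mg_0+\sqrt{2N\alpha mg\rho^2}.
$$

Put $I=m(\lambda^2g+\lambda\sqrt{gg_0})$. The choice of $\rho$ gives $\alpha mg_0\le2I$ and $\alpha mg\rho^2\le I$. If $NI\le1/50$, the average distance is at most $0.24$. Under $\mathbb P_0$ the returned policy is independent of the key. So the learner's average success probability is at most $0.1+0.24<2/3$.

Hence $N^\star(\varepsilon)>1/(50I)$. In general $I\le96m^2\varepsilon/\Gamma$. If $B>m/2$ almost surely, then $g_0=0$ and $I\le4096m^3\varepsilon^2/\Gamma$. ∎

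## Appendix E: Proof of Lemma 4

Whenever an episode draws from or charges an entry, (S2) supplies an observation of that entry. By the argument for Lemma 1(i), successive observations of each kind are i.i.d., with law $\mu_z(w)$ or with mean $q_z(w)$, respectively.

After $n$ observations, use the confidence radius $b(n)=\min\{1,C\sqrt{S\log(2EK)/n}\}$, with $b(0)=1$. By (6) and Hoeffding's inequality, with probability at least $1-1/K$ every true value is always within its radius of the empirical value.

In each episode, minimize $J'(\pi)$, to within $1/K$, over $\pi\in\Pi'$ and over all tables within these radii. Play the resulting policy. While the confidence bounds hold, Lemma 1(ii) bounds the regret of the episode by
$$
\frac1K+2\,\mathbb E\Big[H\sum_{\text{drawn}}b+\sum_{\text{charged}}b\Big].
$$
An episode has at most $H$ draws and $H$ charges, and uses each entry at most once in each role. Also $\sum_{i<n}b(i)\le C\sqrt{Sn\log(2EK)}$. Summing over episodes and applying Cauchy–Schwarz over the $E$ entries proves the lemma. ∎

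## Appendix F: Proof of Theorem 2

### A. Upper Bound

For $K\le A^d$, use the trivial bound $HK$. Now assume $K>A^d=\Gamma$.

For the second term of $\Phi$, run Algorithm 2 for $N=\lceil A^{d/3}K^{2/3}\rceil$ episodes and then play a minimizer of $J'$. By Lemma 3, the regret is at most $HN+CKS^3H^5\sqrt{A^d\iota^3/N}$, as required.

For the third term, take a deterministic optimal policy. Let $t<u$ be the slots of consecutive anchors, with $u=H$ after the last anchor. No new information arrives between slots $t+d$ and $u$, so the policy knows $u$ by slot $t+d$.

Insert samples at $t+d,t+2d,\dots$, as long as these slots are at most $u-d$, and ignore their values. This respects (S1), preserves the cost, and leaves no gap longer than $2d-1$. Apply Lemma 4 to the policies with this property. Here $E\le2SHA^{2d-1}$, and $\log(2EK)=O(\log(SHK))$ because $K>A^d$.

### B. Lower Bound

Let $\rho=\Phi(K)/(25K)$ and $\tau=2d$. Define signs $\xi_1,\dots,\xi_\tau$ as in Appendix D, with $2d-1$ links and with the weak link at $t_0=d$. Every episode is active. The remaining parts of the source are as follows.

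- An independent uniform sign $r'$ is stored in the state during slots $1,\dots,d+1$. The parity of $a_{d+1}$ must name it, and an error costs $1$.
- Link $d+1$ is open when $\lfloor a_{d+1}/2\rfloor=w_{d+1}$, where $w_{d+1}\in\{0,\dots,\lfloor A/2\rfloor-1\}$. A fixed word covering $\ell$ links therefore opens them all for a fraction at most $3A^{-\ell}$ of the keys.
- The state $X_\tau$ is an independent uniform sign $r$ if $\xi_\tau=+1$, and is "?" otherwise.
- The parity of $a_\tau$ selects a stake $\sigma\in\{1/2,1\}$, at cost $(1-\sigma)/4$. The state then stores $(\sigma,r)$. At slot $3d$, a wrong guess of $r$ costs $\sigma$.

Four states suffice at every slot. Add $r'$ to the record, which again determines all packets and costs. An episode has at most one pair, and that pair is weak.

*Regret of one episode.* Call an episode *off schedule* unless it samples at both $1$ and $\tau$. An on-schedule episode with $\xi_1=+1$ is *won* if its pair is a hit, and *wasted* otherwise.

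The sign $r'$ is known in time only if slot $1$ is sampled. The sign $r$ is known in time only if slot $\tau$ is sampled and $\xi_\tau=+1$. So the stake and the final guess together cost, in expectation, at least $\frac14-\frac\sigma4\xi_\tau$ if slot $\tau$ is sampled, and at least $\frac14+\frac\sigma4$ otherwise. Hence
$$
J_w(\pi)\ge\frac14+\frac18\,\mathbb P_w(\text{off})-\frac14\,\mathbb E_w\big[\sigma\xi_\tau\mathbf 1\{\tau\text{ sampled}\}\big].
$$
The last expectation is at most $\rho\,\mathbb P_w(\text{off})+\rho\,\mathbb P_w(\text{won})$.

A policy that knows $w$ can stay on schedule, name $r'$, and stake $1$. It opens all links, except that it closes link $2d-1$ if $\xi_1=-1$. This is possible also for $d=2$, since then $A\ge11$. Thus $J_w^\star\le\frac14-\frac\rho8$.

Now $\rho\le1/4$ and $\frac12-\mathbb P_w(\text{won})\ge\mathbb P_w(\text{wasted})$. Summing over episodes, the regret under $w$ is at least $\mathbb E_w[Z_w]$, where
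$$
Z_w=\frac1{16}N_{\text{off}}+\frac\rho4N_{\text{wasted}}
$$
and each $N$ counts the episodes of the indicated kind.

*Change of measure.* Let $n_1=\lceil\rho K\rceil$, and let $N_-$ count the episodes in which slot $1$ is sampled and $\xi_1=-1$. Define
$$
\mathcal B_w=\{N_{\text{off}}<n_1,\ \ N_{\text{won}}+N_-\ge3K/4\}.
$$
Outside $\mathcal B_w$, either $N_{\text{off}}\ge\rho K$ or $N_{\text{off}}+N_{\text{wasted}}>K/4$. In both cases $Z_w\ge\rho K/16$. By Markov's inequality,
$$
\mathrm{avg}\,\mathbb P_0(\mathcal B_w)\le\tfrac43\big(\tfrac12+3A^{1-2d}\big)\le0.7 .
$$

Stop the sequence of records after the $n_1$th off-schedule episode, if there is one. The stopped sequence determines $\mathcal B_w$. An off-schedule pair has length at least $d$, and an on-schedule pair has length $2d-1$. For the stopped laws, therefore,
$$
\mathrm{avg}\,\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le3\rho^2\big((\rho K+1)A^{-d}+KA^{1-2d}\big)\le\frac9{625}.
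$$
By Pinsker's inequality, the average total variation distance is below $0.1$. So $\mathrm{avg}\,\mathbb P_w(\mathcal B_w)\le0.8$, and some key has regret at least $0.2\,\rho K/16=\Phi(K)/2000$. ∎

## Appendix G: Proof of Theorem 3

Between deliveries $i$ and $i+1$, the age runs through $Y_i,\dots,B_i+Y_{i+1}-1$. The sum of these values has mean $\mathbb E[B(B-1)]/2+\mathbb E[B]\mathbb E[Y]$, and the interval has mean length $\mathbb E[B]$. This gives (4).

*Part (i).* Every mean $\bar B\ge\mathbb E[Y]$ is attained by a threshold rule $B^\star=\max\{Y,\beta\}$ with $\beta\in\{b,b+1\}$ for some integer $b$. Let $\psi$ be convex on the integers, and let $s=\psi(b+1)-\psi(b)$.

The function $\psi(n)-sn$ is minimized at both $b$ and $b+1$, and is nondecreasing afterwards. So $B^\star$ minimizes it over $n\ge Y$, for every value of $Y$. Taking expectations gives $\mathbb E\psi(B^\star)\le\mathbb E\psi(B)$ for every rule with mean $\bar B$. Apply this to $\psi(n)=n(n-1)$ and to $\psi(n)=A^{-n}$.

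*Part (ii).* Let $L=\mathbb E[B(B-1)/2]/\mathbb E[B]$. Jensen's inequality gives $L\ge(\bar B-1)/2$.

Suppose $\Pr(B=n)=u>0$ for some $n<L$. Replacing the value $n$ by $n+1$ adds $un$ to the numerator of $L$ and $u$ to its denominator. This lowers the age and preserves the frequency constraint, which contradicts optimality. Hence $B\ge L$ almost surely, and $\Gamma\ge A^L$.

*Part (iii).* The modified spacing $B'$ satisfies $B'\le B$ and $\mathbb E[B']\ge(1-\theta)\mathbb E[B]$. With (4), this bounds the frequency and the age. Finally, $\mathbb E[A^{-B'}]\ge\theta\,\mathbb E[A^{-Y}]$. ∎
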